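\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lk}{\mathscr{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Exact Memory-Leakage Exponent of Padding\\
for Almost Every I.I.D.\ Side Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Padding protects a timing or packet size side channel at the price of added
delay or bandwidth. Wu, Wagner and Suh found the best trade-off between this
price and maximal leakage for schemes without memory. In this paper, we determine
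how far a limited memory can improve on their optimum. We consider i.i.d.\ inputs
from a finite set of integers, a bound on the average padding, and arbitrary
randomized real-time schemes with $S$ hidden states. As $S$ grows, the best
leakage per symbol falls to the minimum mutual information. For almost every
input distribution and nontrivial budget, we prove that the remaining gap is
$S^{-1-1/(2r+3)+o(1)}$, where $r$ is the number of outputs used by the scheme that
minimizes mutual information. For the insertion of dummy packets, this is
$S^{-8/7+o(1)}$. The exponent comes from Diophantine approximation, and
``almost every'' cannot be dropped: on a dense set of instances the gap is
$S^{-2+o(1)}$.
\end{abstract}

\section{Introduction}
Response times and packet sizes can reveal secrets, and the usual defense is to
pad them. Padding every value to the largest one is rarely affordable, so a
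designer wants the least leakage that a given overhead can buy. Wu, Wagner and
Suh \cite{WWS} solved this problem under maximal leakage for a class of costs that
includes padding. They showed that a mixture of two deterministic schemes is
optimal, and that minimizing mutual information generally gives a worse scheme.

Their optimization ranges over memoryless schemes. At the other extreme, Issa,
Wagner and Kamath \cite{IWK} showed that a block code, which reads a long input
sequence before it produces any output, can bring the maximal leakage per symbol
down to the minimum mutual information. A padding scheme cannot work this way,
since it must release each packet before it sees the next. It can, however, keep
a small amount of state. We ask how much each additional state is worth.

Throughout, the inputs are i.i.d.\ on a finite set of integers, and mapping $x$
to $y\ge x$ costs $y-x$, as in the case studies of \cite{WWS}. The budget is
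positive but too small for zero leakage. Let $G_S$ be the amount by which the best
leakage rate with $S$ states exceeds the minimum mutual information. We make the
following contributions:
\begin{enumerate}
\item We prove that $G_S\ge S^{-1-1/(2r+3)-o(1)}$ for almost every input
distribution and budget, where $r$ is the number of outputs used by the scheme
that minimizes mutual information. This bound covers all time-invariant
finite-state schemes, including those with random, hidden state transitions.
\item We construct a counter-based scheme that attains this exponent for almost
every instance. The same scheme gives $G_S=O(S^{-1}\log S)$ for every instance.
\item We prove that $G_S=\Omega(S^{-2})$ for every input distribution and all but
finitely many budgets, and that the exponent $2$ is attained on a dense set of
instances.
\end{enumerate}

The first part of the paper sets up the problem. Section 2 gives the model, and
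Section 3 describes the scheme that minimizes mutual information. The second part
contains the results. We state the main theorem and discuss its implications in
Section 4, and we present the counter-based scheme in Section 5. Section 6 covers
related work. The lower bounds and the number-theoretic steps are proved in the
appendix.

\section{Threat Model and Mathematical Interpretation}
In this section, we add memory to the model of \cite{WWS}. Logarithms are natural
unless a value is given in bits.

\subsection{Threat Model}
\begin{itemize}
\item The victim produces intermediates $X_1,X_2,\dots$, such as packet sizes.
They are i.i.d.\ with a known distribution $p$ of full support on a finite set
$\X$ of at least two integers. We write $y^*=\max\X$.
\item On receiving $X_t$, the protection scheme must release an output $Y_t\in\X$
with $Y_t\ge X_t$. The cost is $Y_t-X_t$.
\item The scheme may toss fresh coins at each step. Anything that it carries from
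one step to the next, including a clock, counts as state.
\item A passive adversary knows the scheme and sees all outputs, but sees neither
the state nor the coins. The secret may be any randomized function of the input
sequence.
\end{itemize}
Outputs outside $\X$ would not help, because rounding them down to $\X$ increases
neither cost nor leakage.

The smallest example is \emph{cover traffic}. Here $\X=\{0,1\}$, $X_t$ indicates
whether a real packet arrives in slot $t$, and the scheme decides which empty
slots to fill with dummy packets.

\subsection{Finite-State Protection Schemes}
\begin{definition}\textbf{(Basic Notation)}
\begin{itemize}
\item An \emph{$S$-state scheme} consists of a set of at most $S$ states, a
distribution for the initial state $Z_0$, and a kernel $P(y,z'|x,z)$ that vanishes
for $y<x$. At step $t$ it draws $(Y_t,Z_t)$ from $P(\cdot,\cdot|X_t,Z_{t-1})$.
\item Its \emph{exp-leak} after $n$ steps is
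$\Lk_n=\sum_{y^n}\max_{x^n}P(y^n|x^n)$. Thus $\log\Lk_n$ is the maximal leakage
from $X^n$ to $Y^n$ \cite[Theorem 1]{IWK}. Its \emph{leakage rate} is
$\limsup_n\frac1n\log\Lk_n$.
\item Its \emph{cost} is $\lim_n\frac1n\sum_{t\le n}\E[Y_t-X_t]$. The limit
exists because $(Z_t)$ is a finite Markov chain.
\item An \emph{instance} is a pair $(p,D)$ with $0<D<y^*-\E X$.
\item $\Lambda_S(D)$ is the infimum of the leakage rate over $S$-state schemes of
cost at most $D$.
\item $R(D)$ is the minimum of $I(X;Y)$ subject to $X\sim p$, $Y\ge X$ and
$\E[Y-X]\le D$. We call a minimizing channel \emph{MI-optimal}.
\item The \emph{gap} is $G_S=\Lambda_S(D)-R(D)$.
\end{itemize}
\end{definition}
The linear program of \cite{WWS} computes $\Lambda_1(D)$. In what follows, $c$,
$C$ and the constants in asymptotic notation are positive and may depend on the
instance. They never depend on the scheme.

\section{The Mutual Information Benchmark}
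Our result is stated in terms of the MI-optimal scheme. For padding, the usual
optimality conditions of rate-distortion theory \cite{Berger} can be solved
explicitly. We include the derivation because the proofs use its details.

\subsection{The MI-Optimal Scheme}
Fix $\lambda>0$. Take the lower convex hull of the origin and the points
$(\Pr(X\le y),e^{\lambda y})$, $y\in\X$. Let $e^{g(x)}$ be its slope between
$\Pr(X<x)$ and $\Pr(X\le x)$. The \emph{corners} $v_1<\dots<v_r=y^*$ are $y^*$ and
the values after which $g$ strictly increases. The \emph{class} $j(x)$ is the
least $j$ with $x\le v_j$. We write $\bar p_j$ for the probability of class $j$
and $g_j$ for the value of $g$ on it. Put
\[
\iota(x,y)=g(x)-\lambda y,\qquad
\sigma(y)=\sum_{x\le y}p(x)e^{\iota(x,y)},\qquad
V(x|y)=\frac{p(x)e^{\iota(x,y)}}{\sigma(y)}\,\mathbf 1\{x\le y\}.
\]
Since the hull lies below the points, $\sigma(y)\le1$, with equality at the
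corners. The matrix $V$ is triangular with a positive diagonal, so it is
invertible.

For any strictly increasing $\phi\in\mathbb R^r$, with $\phi_{r+1}=\infty$, define
the channel
\begin{equation}\label{eq:W}
W_\phi(v_j|x)=e^{\phi_{j(x)}}\bigl(e^{-\phi_j}-e^{-\phi_{j+1}}\bigr),
\qquad j\ge j(x).
\end{equation}
Equivalently, $\Pr(Y\ge y\mid x)=e^{\phi_{j(x)}-\phi_{j(y)}}$ for $y\ge x$. Let
$W=W_g$, and let $\nu(x,y)=p(x)W(y|x)$. Because $\sigma(v_j)=1$, the class
probabilities and the output distribution $q$ of $W$ satisfy
\begin{equation}\label{eq:pq}
\bar p_j=\bigl(e^{\lambda v_j}-e^{\lambda v_{j-1}}\bigr)e^{-g_j},\qquad
q(v_j)=e^{\lambda v_j}\bigl(e^{-g_j}-e^{-g_{j+1}}\bigr),
\end{equation}
where $v_0=-\infty$. Hence $\nu(x,y)=q(y)V(x|y)$, and on the support of $\nu$ the
function $\iota$ is the information density $\log(W(y|x)/q(y))$.

\begin{lemma}\label{lem:bench}\textbf{(Benchmark Lemma)}
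For every instance there is a unique $\lambda$ for which $W$ has cost $D$. For
this $\lambda$, the channel $W$ is the unique MI-optimal scheme, $r\ge2$, and
$R:=R(D)=\E_\nu\iota>0$. Moreover, $G_S\ge0$ for all $S$.
\end{lemma}
\begin{proof}
The function $g$, and hence the cost of $W$, is continuous in $\lambda$. For small
$\lambda$ the only corner is $y^*$, and the cost is $y^*-\E X$. As
$\lambda\to\infty$, every value becomes a corner and $g_{j+1}-g_j\to\infty$, so
the cost tends to $0$. Thus some $\lambda$ gives cost $D$. It has $r\ge2$, so $X$
and $Y$ are dependent under $\nu$.

Whenever $X\sim p$, we have
\begin{equation}\label{eq:mean}
\E\iota(X,Y)=\E_\nu\iota+\lambda\bigl(D-\E[Y-X]\bigr).
\end{equation}
Maximal leakage is at least mutual information \cite[Lemma 2]{IWK}. So every
scheme satisfies
\begin{equation}\label{eq:identity}
\log\Lk_n\ge I(X^n;Y^n)
=\sum_{t\le n}\E\iota(X_t,Y_t)
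+\KL\bigl(P_{X^nY^n}\,\|\,P_{Y^n}V^{\otimes n}\bigr)
+\sum_{t\le n}\E\log\frac1{\sigma(Y_t)} .
\end{equation}
The last two terms are nonnegative, and they vanish for $W$. Taking $n=1$ shows
that $W$ is MI-optimal. Any other optimum also has backward channel $V$. Its
output distribution is then $q$, since $V$ is invertible, so it equals $W$. The
information density of $W$ determines $\lambda$ because $r\ge2$. Letting
$n\to\infty$ in \eqref{eq:identity} gives $G_S\ge0$.
\end{proof}

\subsection{Regular Instances}
\begin{definition}\textbf{(Regularity)}
An instance is \emph{regular} if $\sigma(y)<1$ for every $y$ that is not a corner.
\end{definition}
Regularity can fail only if three of the points defining the hull are collinear.
For fixed $p$, each such collinearity is a nontrivial linear relation among
distinct exponentials $e^{\lambda y}$, which has finitely many solutions
$\lambda$. Therefore, for every $p$, all but finitely many budgets are regular.

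\section{Optimal Memory-Leakage Trade-offs}
We first introduce the arithmetic condition that decides the exponent. We then
state the main theorem and discuss its consequences.

\subsection{Generic Instances}
Define $\alpha\in\mathbb R^r$ by $\alpha_j=(g_j-R)/\lambda$. The centered
information density is
\begin{equation}\label{eq:Delta}
\Delta(x,y)=\iota(x,y)-R=\lambda\bigl(\alpha_{j(x)}-y\bigr),
\qquad\text{so that}\qquad \bar p\cdot\alpha=\E_\nu Y .
\end{equation}

\begin{definition}\textbf{(Genericity)}
For real $b\ge1$, let
\[
\B(b)=\bigl\{u\in\mathbb Z^r:\ |u\cdot\mathbf 1|\le b^2,\quad
\|u-(u\cdot\mathbf 1)\bar p\|_\infty\le b\bigr\}.
\]
An instance is \emph{generic} if for every $\gamma>0$ there is $c_\gamma>0$ such
that
\begin{equation}\label{eq:generic}
\dist(u\cdot\alpha,\mathbb Z)\ge c_\gamma\,b^{-(r+1)-\gamma}
\qquad\text{for all } b\ge1 \text{ and all } u\in\B(b)\setminus\{0\}.
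\end{equation}
\end{definition}
The set $\B(b)$ describes the typical class counts of at most $b^2$ inputs. It has
$\Theta(b^{r+1})$ elements, as one sees by choosing $u\cdot\mathbf 1$ and then
$r-1$ coordinates. So \eqref{eq:generic} says that the numbers $u\cdot\alpha$ are
nearly as well separated modulo $1$ as the pigeonhole principle allows.

\subsection{Main Result}
\begin{theorem}\label{thm:main}\textbf{(Main Theorem)}
Fix a finite set $\X$ of at least two integers, with i.i.d.\ inputs and padding
cost as in Section 2. Let $r$ be the number of outputs used by the MI-optimal
scheme of the instance. As $S\to\infty$:
\begin{enumerate}
\item For every instance, $0\le G_S=O(S^{-1}\log S)$.
\item For every regular instance, $G_S=\Omega(S^{-2})$.
\item For every instance that is regular and generic,
\[
G_S=S^{-1-\frac1{2r+3}+o(1)} .
\]
Lebesgue-almost every instance $(p,D)$ is regular and generic.
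\item If $\alpha\in\mathbb Q^r$, then $G_S=O(S^{-2}\log^2S)$. The regular
instances with this property are dense.
\end{enumerate}
\end{theorem}

The proof shows that a scheme with gap $\eps$ must, in effect, store the running
sum of $\Delta(X_t,Y_t)$ in a counter. This counter needs a range of about
$\eps^{-1/2}$, and it can tolerate a mean squared rounding error of about $\eps$
per step. A grid of spacing $\sqrt\eps$ is always fine enough, which gives about
$1/\eps$ states. A coarser grid works if the values of $\Delta$ lie close to it.
For a generic instance, the coarsest usable spacing is about
$\eps^{(r+1)/(2r+4)}$, which gives $S\approx\eps^{-(2r+3)/(2r+4)}$. The full proof
is in Section 5 and Appendix~\ref{app}.

\subsection{Implications of Theorem \ref{thm:main}}
First, a small memory recovers the advantage of block coding with no lookahead.
By part 1, $(1+o(1))\log_2(1/\eps)$ bits of state bring the leakage rate within
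$\eps$ of $R(D)$. For cover traffic with $p=(\frac12,\frac12)$ and $D=\frac14$,
the memoryless optimum is $\log_2\frac32\approx0.585$ bits per slot, whereas
$R(D)\approx0.311$ bits.

Second, the theorem limits all further improvement. For almost every instance,
the number of bits of state that is necessary and sufficient for gap $\eps$ is
\[
\Bigl(1-\frac1{2r+4}+o(1)\Bigr)\log_2\frac1\eps .
\]
Cover traffic has $r=2$, so its gap is $S^{-8/7+o(1)}$ for almost every arrival
rate and budget. For small budgets $r=|\X|$. Hence no exponent larger than $1$ in
part 1 is valid for all alphabets.

Third, memory changes which schemes are good. Our construction runs small
perturbations of the MI-optimal scheme. Lemma~\ref{lem:iid} shows that this is
forced on regular instances: in stationary operation, a scheme with gap $\eps$
looks like independent uses of $W$ over any $o(1/\eps)$ consecutive steps. Thus
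the preference in \cite{WWS} for nearly deterministic protection is specific to
the setting without memory.

The theorem concerns the padding cost only, and we do not claim it for all of the
staircase nondecreasing costs of \cite{WWS}. It also leaves the exponent open on a
null set of instances.

\section{A Counter-Based Protection Scheme}
In this section, we turn a rational approximation of $\alpha$ into a protection
scheme. The scheme alternates between padding slightly less than $W$ and padding
slightly more, and a counter tells it when to switch.

\subsection{Construction}
\begin{definition}\textbf{(Admissible Denominator)}
An integer $k\ge1$ is \emph{$\eps$-admissible} if there is $m\in\mathbb Z^r$ such
that $d=k\alpha-m$ and $\bar d=\bar p\cdot d$ satisfy
\[
\|d\|_\infty\le\min\{1,k\sqrt\eps\},\qquad |\bar d|\le k^2\eps .
\]
\end{definition}
Given such $k$ and $m$, let $\tilde g=\lambda m/k$. Since
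$|\tilde g_j-(g_j-R)|\le\lambda\sqrt\eps$, the vector $\tilde g$ is strictly
increasing for small $\eps$. Let $\zeta$ equal $\operatorname{sign}\bar d$ with
probability $|\bar d|$, and $0$ otherwise. Set
\[
\tau=C_1\sqrt\eps,\qquad H=C_2\,\eps^{-1/2}\log(1/\eps),\qquad
T_0=\lceil C_3\log(1/\eps)\rceil,\qquad T_1=\lceil C_3H\rceil,
\]
where $C_1,C_2,C_3$ are large constants chosen in this order.

\begin{definition}\textbf{(Counter Scheme)}
A \emph{phase} with parameter $\theta$ starts with a counter at $0$. On input $x$,
it releases $y$ drawn from $W_{\theta\tilde g}(\cdot|x)$, draws a fresh copy of
$\zeta$, and adds
\[
U=\tilde g_{j(x)}+\lambda\zeta/k-\lambda y\ \in\ (\lambda/k)\mathbb Z
\]
to the counter. The phase ends when the counter leaves $(-H,H)$. The scheme
repeats the following cycle:
\begin{enumerate}
\item Run a phase with $\theta=1+\tau$.
\item Run a phase with $\theta=1-\tau$.
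\item \emph{Pause}: release $y^*$ for $T_0$ steps if the second phase ended with a
negative counter, and for $T_1$ steps otherwise.
\end{enumerate}
\end{definition}

\subsection{Cost and Leakage of the Counter Scheme}
\begin{lemma}\label{lem:counter}\textbf{(Counter Lemma)}
For every instance there are $C$ and $\eps_0>0$ with the following property. If
$\eps<\eps_0$ and $k$ is $\eps$-admissible, then $G_S\le C\eps$ for all
$S\ge Ck\,\eps^{-1/2}\log(1/\eps)$.
\end{lemma}
\begin{proof}
The scheme has $O(kH)$ states, and $|U|\le B$ for a constant $B$. We first show
that its cost is at most $D+O(\eps)$ and that its leakage rate is at most
$R+O(\eps)$. We then remove the excess cost.

\medskip\noindent\textbf{Cost:}
Let $D_\theta$ be the cost of $W_{\theta\tilde g}$. The cost of $W_\phi$ is smooth
in $\phi$, and adding a constant to $\phi$ does not change it. By the tail formula
after \eqref{eq:W} and the fact that $r\ge2$, the cost of $W_{\theta g}$ has a
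strictly negative derivative at $\theta=1$. So if $C_1$ is large, both
$D-D_{1+\tau}$ and $D_{1-\tau}-D$ are positive and of order $\sqrt\eps$. By
\eqref{eq:Delta}, the mean increment in a phase is
\[
\mu=\E U=\lambda\,\bar p\cdot\alpha-\lambda\E Y=\lambda(D-D_\theta).
\]
The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives $\E e^{-\mu U/B^2}\le1$. By
optional stopping, a phase ends on the side opposite to its drift with probability
at most $e^{-|\mu|H/B^2}$. This is at most $\eps$ if $C_2$ is large. The expected
final counters of the two phases are therefore $H+O(1)$ and $-H+O(1)$.

By Wald's identity, each phase has expected length
$\Theta(H/\sqrt\eps)=\Theta(\eps^{-1}\log(1/\eps))$. By the same identity, the
expected sum of $Y_t-X_t-D$ over a phase is $-1/\lambda$ times its expected final
counter. The two phases together thus contribute $O(1)$ to this sum, and the pause
contributes $O(T_0+\eps T_1)=O(\log(1/\eps))$. The cycles are i.i.d., so the
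renewal-reward theorem gives cost at most $D+O(\eps)$.

\medskip\noindent\textbf{Leakage of one step:}
Define
\[
\omega_\theta(v_j)=e^{\theta\lambda v_j}
\bigl(e^{-\theta\tilde g_j}-e^{-\theta\tilde g_{j+1}}\bigr)\,
\E e^{-\theta\lambda\zeta/k},
\]
and let $\omega_\theta=0$ off the corners. We claim that
$\log\sum_y\omega_\theta(y)\le R+O(\eps)$ for $\theta=1\pm\tau$. Consider the
smooth function
\[
f(\phi,\kappa)=\log\sum_je^{\kappa v_j}\bigl(e^{-\phi_j}-e^{-\phi_{j+1}}\bigr)
=\log\sum_j\bigl(e^{\kappa v_j}-e^{\kappa v_{j-1}}\bigr)e^{-\phi_j}.
\]
By \eqref{eq:pq}, at the point $(\lambda\alpha,\lambda)$ it has value $R$ and
gradient $(-\bar p,\E_\nu Y)$. The point $(\theta\tilde g,\theta\lambda)$ is at
distance $O(\sqrt\eps)$ from this one, and $\tilde g=\lambda\alpha-\lambda d/k$.
Taylor's theorem and \eqref{eq:Delta} give
\[
f(\theta\tilde g,\theta\lambda)
=R+(\theta-1)\lambda(\E_\nu Y-\bar p\cdot\alpha)+\theta\lambda\bar d/k+O(\eps)
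=R+\theta\lambda\bar d/k+O(\eps).
\]
Also $\log\E e^{-\theta\lambda\zeta/k}\le-\theta\lambda\bar d/k+O(|\bar d|/k^2)$,
and $|\bar d|/k^2\le\eps$. Adding the two estimates proves the claim. Fix
$\Lambda_0=R+C\eps$ such that $\sum_y\omega_\theta(y)\le e^{\Lambda_0-\eps}$ for
both values of $\theta$.

\medskip\noindent\textbf{Leakage of a cycle:}
Given $x$, the probability of a pair $(y,\zeta)$ with $y\ge x$ is
\[
e^{\theta U}\,\omega_\theta(y)\,
\frac{\Pr(\zeta)e^{-\theta\lambda\zeta/k}}{\E e^{-\theta\lambda\zeta/k}} .
\]
The last factor sums to $1$ over $\zeta$. So for every $x^t$, $y^t$ and real $a$,
\begin{equation}\label{eq:phase}
\Pr\bigl(\text{the phase releases } y^t \text{ and its counter is then at most }a
\mid x^t\bigr)\le e^{\theta a}\prod_{i\le t}\omega_\theta(y_i).
\end{equation}
For a part of the cycle with a specified ending, define its \emph{weight} as
\[
\sum_te^{-\Lambda_0t}\sum_{y^t}\max_{x^t}
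\Pr(\text{it lasts $t$ steps, releases $y^t$, and has that ending}\mid x^t).
\]
Each part starts from a fixed state, and the maximum of a sum of products is at
most the sum of the products of the maxima. Weights are therefore
submultiplicative under concatenation and subadditive over alternatives.

By \eqref{eq:phase} and $\sum_{t\ge1}e^{-\eps t}\le1/\eps$, the first phase has
weight at most $\eps^{-1}e^{(1+\tau)(H+B)}$. The second has weight at most
$\eps^{-1}e^{-(1-\tau)H}$ with a negative ending, and at most
$\eps^{-1}e^{(1-\tau)(H+B)}$ with a positive one. A pause of length $T$ has weight
at most $e^{-RT}$. Thus a full cycle has weight at most
\[
\eps^{-2}e^{2B}\bigl(e^{2\tau H-RT_0}+e^{2H-RT_1}\bigr).
\]
Since $R>0$ and $\tau H=O(\log(1/\eps))$, this is at most $1/2$ if $C_3$ is large.
The unfinished cycles have finite total weight, again by \eqref{eq:phase}. Every
run consists of full cycles followed by an unfinished one, which may be empty.
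Hence $\sum_ne^{-\Lambda_0n}\Lk_n<\infty$.

\medskip\noindent\textbf{Meeting the budget:}
Modify the scheme so that at each step, with probability $\eta$, it releases $X_t$
itself and leaves its state unchanged. This needs no new states, and it multiplies
the cost by $1-\eta$. Since $D>0$, some $\eta=O(\eps)$ brings the cost to at most
$D$. Summing over the set of modified steps bounds the new exp-leak by
\[
\sum_i\binom ni(\eta|\X|)^{n-i}\Lk_i
\le\bigl(e^{\Lambda_0}+\eta|\X|\bigr)^n\sup_ie^{-\Lambda_0i}\Lk_i .
\]
The new leakage rate is therefore at most $R+O(\eps)$.
\end{proof}

\section{Related Work}
The closest earlier results are the two endpoints of our trade-off. Wu, Wagner and
Suh \cite{WWS} solve the case $S=1$. Issa, Wagner and Kamath
\cite[Theorem 9 and Lemma 9]{IWK} show that block codes attain the rate-distortion
function under maximal leakage and that memoryless schemes generally do not.
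Neither work bounds the leakage in terms of the number of states. Other work on
optimal mechanisms treats a single release, under Hamming distortion
\cite{Saeidian} or with additive masks \cite{Paakkonen}. Liu et al.\ \cite{Liu}
study a rate-distortion function for traffic defenses with mutual information as
the metric. For deterministic causal codes, Neuhoff and Gilbert \cite{NG} showed
that memory does not improve on time-sharing under an entropy criterion, which
explains why our scheme has to be randomized.

State complexity has a long history in testing and estimation \cite{HC,LR}, and
Draper and Saad \cite{DS} recently proved state lower bounds for
entropy-efficient sampling. These results concern other performance measures. In
source coding, the redundancy of Huffman block codes is known to depend on whether
a log-likelihood ratio is rational \cite{Szp}. In our problem, arithmetic
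determines the polynomial order of the gap.

Several of our tools are borrowed. Keeping a running account of privacy loss is
the idea behind privacy odometers and filters \cite{RRUV}. Controlling a buffer
with two small opposite drifts, at a cost quadratic in the drift, appears in the
power-delay trade-off of Berry and Gallager \cite{BG}. The Perron eigenvector in
Lemma~\ref{lem:hidden} is a standard device of risk-sensitive control \cite{HM}.
Lemmas~\ref{lem:ae} and~\ref{lem:mink} adapt classical metric and transference
arguments of Diophantine approximation \cite{Cassels}.

\appendix
\section{Proofs}\label{app}

\subsection{Generic and Rational Instances}
We begin with the claims in Theorem~\ref{thm:main} about which instances occur.

\begin{lemma}\label{lem:ae}\textbf{(Genericity Lemma)}
Almost every instance is regular and generic. The regular instances with
$\alpha\in\mathbb Q^r$ are dense.
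\end{lemma}
\begin{proof}
Regular instances have full measure by Section 3.2. Fix one of the finitely many
possible corner sets $v_1<\dots<v_r$ with $r\ge2$. We use as parameters
$\lambda>0$ and $\beta_j=(g_j-g_1)/\lambda$, where $0=\beta_1<\dots<\beta_r$ and
$\beta_{r+1}=\infty$. By \eqref{eq:pq},
\[
\bar p_j\propto\bigl(e^{\lambda v_j}-e^{\lambda v_{j-1}}\bigr)e^{-\lambda\beta_j},
\qquad
q(v_j)\propto e^{\lambda v_j}
\bigl(e^{-\lambda\beta_j}-e^{-\lambda\beta_{j+1}}\bigr).
\]
So $(\beta,\lambda)$ and $(\bar p,\lambda)$ are analytic functions of each other,
and $D$ is analytic in either pair. By \eqref{eq:Delta},
\[
\alpha_j=\alpha_1+\beta_j,\qquad
\alpha_1=\sum_jq(v_j)v_j-\sum_j\bar p_j\beta_j .
\]
Fix $\beta$. As $\lambda\to0$, $\bar p$ concentrates on class $1$ and $q$ on
$v_r$, so $\alpha_1\to v_r$. As $\lambda\to\infty$, both tend to the uniform
distribution on the indices that maximize $v_j-\beta_j$, so
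$\alpha_1\to\max_j(v_j-\beta_j)<v_r$. The analytic function
$\partial\alpha_1/\partial\lambda$ is therefore not identically zero, and it
vanishes only on a closed null set. Off that set, $\alpha$ is a local coordinate
system.

Now work in a closed cube $\mathcal U$ of such coordinates, on which $\bar p$ is a
Lipschitz function of $\alpha$. Countably many cubes suffice. Fix $\gamma>0$ and a
large $b$, and put $\delta=b^{-r-1-\gamma}$. In any cube of side $\ell$, the
fraction of points with $\dist(u\cdot\alpha,\mathbb Z)<\delta$ is at most
\[
2\delta\Bigl(1+\frac2{\ell\|u\|_\infty}\Bigr),
\]
as one sees by varying a coordinate for which $|u_j|$ is largest. The $O(b^r)$
nonzero vectors with $\|u\|_\infty\le b$ thus exclude a subset of $\mathcal U$ of
measure $O(b^r\delta)$.

For the remaining vectors, cut $\mathcal U$ into cubes of side $\Theta(1/b)$.
Within one of them $\bar p$ varies by $O(1/b)$, so only $O(b^{r+1})$ vectors
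belong to $\B(b)$ at some point of it. Each of these with $\|u\|_\infty>b$
excludes a fraction $O(\delta)$ of the small cube. The total excluded measure is
$O(b^{-\gamma})$, which is summable over $b=2,4,8,\dots$. By the Borel--Cantelli
lemma, almost every $\alpha$ satisfies \eqref{eq:generic} for all large $b$. Almost
every $\alpha$ also has $u\cdot\alpha\notin\mathbb Z$ for all $u\ne0$, which
handles bounded $b$. Taking $\gamma=1,\frac12,\frac13,\dots$ shows that the
non-generic parameters form a null set.

The map from parameters to $(\bar p,D)$ is a smooth map between spaces of
dimension $r$, so it sends this set to a null set. Since $p\mapsto\bar p$ is a
linear surjection, the corresponding instances $(p,D)$ also form a null set.

For density, start from any regular instance. Perturb $\lambda$ and $\bar p$
slightly, rescaling $p$ within each class. The corners and regularity are
preserved, because they are given by strict inequalities, and $D$ changes
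continuously. Since $\alpha$ is a local coordinate system on a dense open set of
parameters, an arbitrarily small perturbation makes it rational.
\end{proof}

\subsection{Proof of the Upper Bounds in Theorem \ref{thm:main}}
\begin{lemma}\label{lem:mink}\textbf{(Approximation Lemma)}
For a generic instance and every large $b$, there is an integer $k$ with
$b^{r+1-o(1)}\le k\le Cb^{r+1}$ that is $(kb)^{-2}$-admissible.
\end{lemma}
\begin{proof}
Write $d=k\alpha-m$, and consider the symmetric convex body
\[
\bigl\{(k,m)\in\mathbb R^{1+r}:\ |k|\le Cb^{r+1},\quad\|d\|_\infty\le b^{-1},
\quad|\bar p\cdot d|\le b^{-2}\bigr\}.
\]
The map $(k,m)\mapsto(k,d)$ preserves volume, and the allowed vectors $d$ have
volume $\Theta(b^{-r-1})$. For large $C$, the body has volume greater than
$2^{r+1}$. By Minkowski's theorem it contains a nonzero integer point. This point
has $k\ne0$ because $b>1$, and we may take $k>0$. Then $k$ is
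$(kb)^{-2}$-admissible.

It remains to bound $k$ from below. Choose $a=\Theta(k^{1/(r+1)})$ with
$|\B(a)|>k$, and note that $a=O(b)$. Two vectors of $\B(a)$ have the same inner
product with $m$ modulo $k$. Their difference is a nonzero $u\in\B(2a)$ such that
$k$ divides $u\cdot m$. Therefore
\[
\dist(u\cdot\alpha,\mathbb Z)\le\frac{|u\cdot d|}k
\le\frac1k\Bigl(\frac{4a^2}{b^2}+\frac{2ra}b\Bigr)=O(a^{-r}b^{-1}).
\]
By \eqref{eq:generic}, $a^{1+\gamma}=\Omega(b)$ for every fixed $\gamma>0$. Hence
$k\ge b^{r+1-o(1)}$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
We apply Lemma~\ref{lem:counter} three times. For part 1, $k=\lceil\eps^{-1/2}\rceil$
is always $\eps$-admissible, by rounding $k\alpha$ to the nearest integer vector.
So $O(\eps^{-1}\log(1/\eps))$ states give gap $O(\eps)$. For part 4, a common
denominator of $\alpha$ is $\eps$-admissible for every $\eps$, so
$O(\eps^{-1/2}\log(1/\eps))$ states suffice. For part 3, Lemma~\ref{lem:mink}
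gives gap $O((kb)^{-2})=b^{-(2r+4)+o(1)}$ with
$O(k^2b\log b)=O(b^{2r+3}\log b)$ states. Choosing $b^{2r+3}=S/\log^2S$ yields
$G_S\le S^{-(2r+4)/(2r+3)+o(1)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}.2}
In this subsection and the next, we fix a regular instance and an $S$-state scheme
with cost at most $D$ and leakage rate at most $R+\eps$. Here $\eps>0$ is
sufficiently small.

\begin{remark}\textbf{(Reduction to a Stationary Scheme)}
We may assume that $(Z_t)$ is irreducible and starts from its stationary
distribution $\pi$. Indeed, the cost is an average of the stationary costs of the
reachable closed communicating classes, so one of them has cost at most $D$. This
class is closed under every input, since $p$ has full support. For each state $z$
in it, there are $x^t,y^t$ with $P(y^t,Z_t=z\mid x^t)>0$. If $\Lk_n^z$ denotes the
exp-leak of the scheme started at $z$, then
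$\Lk_{t+n}\ge P(y^t,Z_t=z\mid x^t)\,\Lk_n^z$. The scheme started from $\pi$ has
exp-leak at most $\sum_z\pi(z)\Lk_n^z$, so its leakage rate is no larger than the
original one.
\end{remark}

\begin{remark}\textbf{(Proof Approach)}
Let $A_t=\sum_{i\le t}\Delta(X_i,Y_i)$. We show that some real function of the
state follows $A_t$ closely, and that $A_t$ behaves like a random walk for about
$1/\eps$ steps. We then count the values that such a function must take.
\end{remark}

\begin{lemma}\label{lem:hidden}\textbf{(Hidden Counter Lemma)}
There is a real function $h$ on the states such that, for all $n$ and all
$0<\delta\le1$,
\[
\Pr\Bigl(\max_{t\le n}|h(Z_t)-h(Z_0)-A_t|>\delta\Bigr)\le\frac{12n\eps}{\delta^2}.
\]
\end{lemma}
\begin{proof}
The matrix $\mathbf T(z,z')=\sum_{x,y}p(x)e^{\iota(x,y)}P(y,z'|x,z)$ is
nonnegative and irreducible. Let $e^\rho$ be its Perron eigenvalue, and let
$e^{-h}$ be a positive right eigenvector. Since $\sigma\le1$,
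\[
\pi\mathbf T^n\mathbf 1
=\sum_{y^n}\sum_{x^n}P(y^n|x^n)\prod_{t\le n}\sigma(y_t)V(x_t|y_t)\le\Lk_n .
\]
Thus $\rho\le R+\eps$. Define
\[
M_t=A_t-t(\rho-R)-h(Z_t)+h(Z_0).
\]
The eigenvector equation says that $e^{M_t}$ is a martingale of mean $1$. By
Jensen's inequality, $M_t$ is a supermartingale. Stationarity gives
$\E M_t=t(\E\iota-\rho)$, and \eqref{eq:mean} gives $\E\iota\ge R$. It follows that
$R\le\rho\le R+\eps$ and $\E M_n\ge-n\eps$.

Hence $e^{M_t}-1-M_t$ is a nonnegative submartingale whose mean at time $n$ is at
most $n\eps$. It is at least $\delta^2/12$ whenever $|M_t|\ge\delta/2$. Doob's
maximal inequality gives $\Pr(\max_{t\le n}|M_t|\ge\delta/2)\le12n\eps/\delta^2$.
Finally, the lemma is trivial unless $n\eps\le\delta/2$, and in that case
$0\le t(\rho-R)\le\delta/2$ for all $t\le n$.
\end{proof}

\begin{lemma}\label{lem:iid}\textbf{(Near-Independence Lemma)}
For every $n$, the total variation distance between the law of $(X^n,Y^n)$ and
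$\nu^{\otimes n}$ is at most $C\sqrt{n\eps}$.
\end{lemma}
\begin{proof}
Since $\E\iota\ge R$, each of the last two terms of \eqref{eq:identity} is at most
$n\eps+o(n)$. By regularity and stationarity, the bound on the last term gives
\begin{equation}\label{eq:corner}
\Pr(Y_t\text{ is not a corner})\le C\eps .
\end{equation}

Let $J_t$ be the conditional law of $(X_t,Y_t)$ given $(X^{t-1},Y^{t-1})$. Let
$Q_t$ be the conditional law of $Y_t$ given $Y^{t-1}$, and put
$K_t(x,y)=Q_t(y)V(x|y)$. By the chain rule, the divergence in \eqref{eq:identity}
equals $\sum_{t\le n}\E\,\KL(J_t\|K_t)$.

The scheme works in real time, so $X_t$ is independent of $(X^{t-1},Y^{t-1})$.
The $X$-marginal of $J_t$ is therefore $p=qV$, while that of $K_t$ is $Q_tV$.
Since $V$ is invertible,
\[
\|K_t-\nu\|_1=\|Q_t-q\|_1\le C\|Q_tV-qV\|_1\le C\|K_t-J_t\|_1 .
\]
The triangle inequality and Pinsker's inequality now give
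\[
\sum_{t\le n}\E\|J_t-\nu\|_1^2\le Cn\eps+o(n).
\]

Let $\hat Y_t$ equal $Y_t$ if $Y_t$ is a corner, and $y^*$ otherwise. The image
$\hat J_t$ of $J_t$ under this replacement lives on the support of $\nu$, and
$\nu$ is unchanged by it. Bounding divergence by $\chi^2$-divergence gives
$\KL(\hat J_t\|\nu)\le C\|J_t-\nu\|_1^2$. By the chain rule and convexity,
\[
D_n:=\KL\bigl(P_{X^n\hat Y^n}\,\|\,\nu^{\otimes n}\bigr)
\le\sum_{t\le n}\E\,\KL(\hat J_t\|\nu)\le Cn\eps+o(n).
\]
The process $(X_t,\hat Y_t)$ is stationary and the reference measure is a product,
so $D_{n+n'}\ge D_n+D_{n'}$. Hence $D_n\le\liminf_iD_{in}/i\le Cn\eps$ for every
$n$. By Pinsker's inequality and \eqref{eq:corner}, the distance in the lemma is at
most $C\sqrt{n\eps}+Cn\eps$. This suffices, since the distance never exceeds $1$.
\end{proof}

Under $\nu^{\otimes n}$, the process $A_t$ is a random walk with bounded steps of
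mean zero. The steps have positive variance because $r\ge2$.

\begin{lemma}\label{lem:spread}\textbf{(Spreading Lemma)}
There is $c_*>0$ with the following property. If $w\ge1$ and $\mathcal I$ is a
union of at most $c_*/(w\sqrt\eps)$ intervals of length $w$, then
$\Pr(h(Z_0)\in\mathcal I)\le1/2$.
\end{lemma}
\begin{proof}
Take $n=\lfloor c/\eps\rfloor$, with $c$ so small that the bounds in
Lemma~\ref{lem:hidden} (for $\delta=1$) and Lemma~\ref{lem:iid} are both at most
$1/10$. Let $F$ be the number of pairs $(t,t')\in\{1,\dots,n\}^2$ with
$|A_t-A_{t'}|\le3w$. Under $\nu^{\otimes n}$, the Berry--Esseen theorem bounds the
probability that a given pair is counted by $Cw/\sqrt{1+|t-t'|}$. By Markov's
inequality, $F\le C'wn^{3/2}$ with probability at least $9/10$ under that law.

So under the law of the scheme, with probability at least $7/10$, we have both
$F\le C'wn^{3/2}$ and $|h(Z_t)-h(Z_0)-A_t|\le1$ for all $t\le n$. On this event,
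any two times at which $h(Z_t)$ lies in the same interval are counted by $F$.
Suppose that $\mathcal I$ consists of $i$ intervals and is visited $N$ times. The
Cauchy--Schwarz inequality gives $N^2\le iF$, so
\[
(N/n)^2\le C'iw/\sqrt n\le1/25
\]
if $c_*$ is small. By stationarity,
$\Pr(h(Z_0)\in\mathcal I)=\E N/n\le3/10+1/5=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}.2]
The values of $h$ are covered by $S$ intervals of length $1$.
Lemma~\ref{lem:spread} therefore gives $S>c_*/\sqrt\eps$ for every sufficiently
small $\eps>G_S$. Hence $G_S=\Omega(S^{-2})$.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem \ref{thm:main}.3}
Assume now that the instance is also generic. Lemma~\ref{lem:spread} shows that
the values of $h$ occupy many intervals. We show next that a typical one of these
intervals must contain many values. Fix $\gamma>0$, on which constants may now
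depend. Define $b$, $\delta$, $w$ and $n$ by
\[
\eps=b^{-2(r+2+3\gamma)},\qquad\delta=b^{-(r+1+2\gamma)},\qquad
w=b\log b,\qquad n=\lceil b^2\rceil .
\]
All limits below are as $b\to\infty$, uniformly over schemes. Note that
$n\eps/\delta^2=O(b^{-2\gamma})$.

\begin{lemma}\label{lem:small}\textbf{(Small Ball Lemma)}
Let the pairs $(X_t,Y_t)$ be i.i.d.\ with law $\nu$, and let $N$ be independent of
them and uniform on $\{n+1,\dots,2n\}$. Then
\[
\sup_{a\in\mathbb R}\Pr(|A_N-a|\le\delta)\le Cb^{-(r+2)} .
\]
\end{lemma}
\begin{proof}
Let $u\in\mathbb Z^r$ count the classes of $X_1,\dots,X_N$, and let
$s=\sum_{t\le N}Y_t$. Then $A_N=\lambda(u\cdot\alpha-s)$, and $s$ is an integer.
Call an outcome \emph{typical} if $\|u-N\bar p\|_\infty\le b\log b$. By Hoeffding's
inequality, the other outcomes have probability $e^{-\Omega(\log^2b)}$, which is
negligible.

Suppose that two typical outcomes $(u,s)$ and $(u',s')$ give values of $A_N$
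within $2\delta$ of each other. Then $u-u'\in\B(2b\log b)$. If $u\ne u'$,
\eqref{eq:generic} gives
$2\delta\ge\lambda c_\gamma(2b\log b)^{-r-1-\gamma}$, which is false for large
$b$. So $u=u'$, and then $s=s'$ because $2\delta<\lambda$.

It remains to bound the probability of a single typical pair $(u,s)$. The vector
$u$ determines $N$, which takes each value with probability $1/n$. Given $N$, each
multinomial probability is $O(n^{-(r-1)/2})$. Given typical inputs, the sum $s$
contains $\Omega(n)$ independent copies of one nonconstant variable, namely the
outputs for inputs of class $1$. By the Berry--Esseen theorem, each value of $s$
then has probability $O(n^{-1/2})$. The product of the three bounds is
$O(n^{-(r+2)/2})$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}.3]
For a state $z$, let $\mathcal H_z$ be the set of values of $h$ that lie within
$w$ of $h(z)$. Call $z$ \emph{sparse} if $|\mathcal H_z|\le b^{r+2-\gamma}$.
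Suppose, for a contradiction, that $S\le b^{2r+3}$.

Among the states that are not sparse, choose a maximal family whose $h$-values are
more than $2w$ apart. Their sets $\mathcal H_z$ are disjoint, so the family has at
most $S/b^{r+2-\gamma}\le b^{r+1+\gamma}$ members. By maximality, that many
intervals of length $4w$ cover the $h$-values of all states that are not sparse.
For large $b$,
\[
b^{r+1+\gamma}\le\frac{c_*\,b^{r+1+3\gamma}}{4\log b}=\frac{c_*}{4w\sqrt\eps}.
\]
So Lemma~\ref{lem:spread} shows that $Z_0$ is sparse with probability at least
$1/2$.

The initial state may be correlated with later outputs, so we cannot condition on
it and still use Lemma~\ref{lem:iid}. Instead we take a union bound over it, and we
pay for this by testing the walk several times. Fix an integer
$\ell>(2r+3)/\gamma$. Let $N_1,\dots,N_\ell$ be uniform on $\{n+1,\dots,2n\}$,
independently of each other and of the scheme, and put $t_i=N_1+\dots+N_i$. Define
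the event
\[
\mathcal E=\bigl\{\text{some sparse state $z$ has }
\dist\bigl(h(z)+A_{t_i},\mathcal H_z\bigr)\le\delta
\text{ for all } i\le\ell\bigr\}.
\]
This event depends only on the $N_i$ and the first $2\ell n$ pairs $(X_t,Y_t)$.

Under the law of the scheme, $\Pr(\mathcal E)\ge1/2-o(1)$. Indeed,
Lemma~\ref{lem:hidden} gives $|h(Z_t)-h(Z_0)-A_t|\le\delta$ for all $t\le2\ell n$
with probability $1-o(1)$. Kolmogorov's maximal inequality and Lemma~\ref{lem:iid}
give $|A_t|\le w-1$ for all such $t$ with probability $1-o(1)$. When both hold,
every $h(Z_{t_i})$ lies in $\mathcal H_{Z_0}$. If $Z_0$ is also sparse, then
$\mathcal E$ occurs with $z=Z_0$.

Under the i.i.d.\ law, the increments $A_{t_i}-A_{t_{i-1}}$ (with $t_0=0$) are
independent copies of $A_N$. For a fixed sparse $z$, Lemma~\ref{lem:small} shows
that each of the $\ell$ conditions holds with conditional probability at most
$Cb^{-(r+2)}|\mathcal H_z|\le Cb^{-\gamma}$, given the earlier increments. Hence
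\[
\Pr(\mathcal E)\le S\,(Cb^{-\gamma})^\ell=o(1).
\]
But by Lemma~\ref{lem:iid}, the two laws are within total variation distance
$O(\sqrt{n\eps})=o(1)$. This is a contradiction.

We conclude that, for large $b$, no scheme with at most $b^{2r+3}$ states and cost
at most $D$ has leakage rate at most $R+\eps$. Setting $b=S^{1/(2r+3)}$ gives
\[
G_S\ge S^{-(2r+4+6\gamma)/(2r+3)}
\]
for all large $S$. Since $\gamma>0$ was arbitrary, the proof of
Theorem~\ref{thm:main} is complete.
\end{proof}

\end{document}
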